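# Private Training Without Knowing the Learning Rate Schedule: An Instance-Optimal Online Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated noise for differentially private training is usually designed for a learning rate schedule that is fixed in advance. We show that, in a single epoch, this knowledge is worth only a constant factor. We give a mechanism that receives each learning rate at the step where it is used, possibly chosen from the models released so far. For every schedule and every dimension, its worst-iterate error is within an absolute constant of that of the best Gaussian differentially private mechanism, linear or not, that knows the whole schedule. For $k$ epochs, the optimal competitive ratio is $\Theta(\sqrt{\min\{k,1+\log R\}})$ when the optimal error is known up to a factor $R$. The proof characterizes the optimal error of every schedule by weighted binary search trees. It also gives closed forms for all warm-up and decay schedules, and closes the multi-epoch gap left by Kalinin and Andersson for exponential decay.

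## 1 Introduction

Differentially private training adds noise to clipped gradients. Correlating this noise across steps, by a binary tree [5, 8] or a general matrix factorization [6], greatly reduces the error that accumulates in the model. The best correlation depends on the learning rates, since they determine how strongly each gradient affects later models.

Kalinin and Andersson [13] began the theoretical study of this dependence. They bounded the factorization error of slowly varying schedules and proposed a learning-rate-aware factorization with the optimal MaxSE rate for exponential decay. Their multi-epoch bounds do not match, and they leave warm-up as a future direction. The same workload arises when the clipping norm varies over time [2].

A learning-rate-aware factorization needs the schedule before training starts. In practice, the learning rate is often lowered at a plateau, restarted, or cooled down at a time chosen during the run. This raises two questions. What is the smallest error that *any* private mechanism can achieve for a given schedule? How much is lost if the schedule is revealed one step at a time?

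For the worst-iterate error, the first question was answered only recently even for a constant learning rate. Bairaktari, Dahl and Larsen [1] proved that the $\log^{3/2}n$ error of the binary tree is optimal, and Harrison and Leeman [11] obtained tight bounds across privacy regimes. For general workloads, factorization norms determine this error only up to a factor $\sqrt{\log n}$ [9]. For the second question, Nikolov, Tang and Ullman [15] give an online factorization of arbitrary matrices with a polylogarithmic competitive ratio, and Nikolov and Tang [14] treat adaptively chosen queries. For learning rate schedules, we answer both questions up to absolute constants.

**Contributions:**

- We characterize the optimal error over all private mechanisms for every positive schedule, dimension and number of epochs (Theorem 1).
- We give an online mechanism that attains the single-epoch optimum up to a constant, even for adaptively chosen learning rates. It can be run with $O(\log n)$ stored vectors (Theorem 2).
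- We determine the optimal competitive ratio for multi-epoch training (Theorem 5).
- We derive closed forms for warm-up and decay schedules, and the tight multi-epoch rate for exponential decay (Theorem 3, Theorem 6 and Corollary 7).

Several ingredients come from earlier work. The reduction to data-independent noise follows the idea of [3]. Telescoping the range of the noise along a tree, and comparing subtrees that the changed input does not touch, are ideas of [1]; see also [11]. Our quantile trees go back to [10], and our rounding step resembles that of [16]. Layers of doubling depth are standard in chaining [18]. Embedding into a universal ordered tree is reminiscent of [12].

## 2 Background

Let $\chi_1,\dots,\chi_n>0$ be the learning rates, and let $G\in\mathbb R^{n\times d}$ have rows $g_t$, the sums of clipped gradients. Up to sign and initialization, the models are $\theta_t=\sum_{i\le t}\chi_ig_i$. They are the rows of $A_\chi G$, where $(A_\chi)_{t,i}=\chi_i\mathbb 1[i\le t]$.

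We use $b$-min separation and put $k=\lceil n/b\rceil$. A *pattern* is a set $\pi\subseteq[n]$ whose elements are at least $b$ apart. Two inputs are neighbors if they differ only in the rows of one pattern, by norm at most $1$ in each row. Single participation is the case $b\ge n$. We write $\chi(\pi)=\sum_{i\in\pi}\chi_i$.

Split $[n]$ into consecutive *blocks* $J_1,\dots,J_k$ of length $b$, the last possibly shorter, and set
$$M_j=\max_{t\in J_j}\chi_t,\qquad W=\sum_{j=1}^kM_j.$$
A pattern meets each block at most once. Conversely, choosing one step from every odd block, or from every even block, gives a pattern.

A mechanism is $\mu$-GDP [7] if neighbors are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We assume $0<\mu\le1$. For a mechanism with errors $e_t=\hat\theta_t-\theta_t$, define
$$\mathrm{SupE}^2=\sup_G\mathbb E\max_t\|e_t\|^2,\quad \mathrm{MaxSE}^2=\sup_G\max_t\mathbb E\|e_t\|^2,\quad \mathrm{MeanSE}^2=\sup_G\frac1n\sum_t\mathbb E\|e_t\|^2 .$$

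A factorization $A_\chi=BC$ releases $B(CG+Z)$, where $Z$ has independent Gaussian entries of standard deviation $\operatorname{sens}(C)/\mu$ and $\operatorname{sens}(C)=\sup_{G\sim G'}\|C(G-G')\|_F$. Its MaxSE and MeanSE are $\sqrt d/\mu$ times the quantities studied in [13]:
$$\|B\|_{2\to\infty}\operatorname{sens}(C)\qquad\text{and}\qquad\mathcal E(B,C)=\tfrac1{\sqrt n}\|B\|_F\operatorname{sens}(C).$$
The *worst-iterate error* SupE is stronger than both. It also controls a model selected after looking at the run.

An *online* mechanism receives $\chi_t$ and $g_t$ at step $t$ and must then release $\hat\theta_t$. In the *adaptive* setting, both may depend on earlier releases, and $\chi_t$ is public. We use fully adaptive composition [17]: adaptively chosen Gaussian queries are $\mu$-GDP if, on every transcript, their squared ratios of sensitivity to noise sum to at most $\mu^2$.

All hidden constants, and all scalars denoted $C$, $C_0$ or $C_1$, are absolute.

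## 3 Method

### 3.1 Weighted search trees

A *weighted tree* is a binary search tree on an interval of steps, with a weight $\sigma_u>0$ at every node $u$. The root has depth $1$. Let $I_u$ be the interval of steps in the subtree of $u$, including $u$. Define
$$R_r(t)=\sum_{u:\,t\in I_u}\sigma_u^r,\qquad S(\pi)=\sum_u\frac{\chi(\pi\cap I_u)^2}{\sigma_u^2}.$$
A tree on $[n]$ is *feasible* if $S(\pi)\le1$ for every pattern. Under single participation, this says that $\chi_t^2R_{-2}(t)\le1$ for all $t$. Minimizing over feasible trees, put
$$\Gamma_r(\chi)=\min\max_tR_r(t)^{1/r}\quad(r=1,2),\qquad\bar\Gamma(\chi)=\min\Big(\frac1n\sum_tR_2(t)\Big)^{1/2},$$
and
$$\Phi(\chi)=\Gamma_1(\chi)+\sqrt d\,\Gamma_2(\chi).$$

The sets $I_u\cap[1,u]$, over the nodes $u\le t$ with $t\in I_u$, partition $[1,t]$. Every weighted tree therefore gives a factorization $A_\chi=BC$ with
$$C_{u,i}=\frac{\chi_i}{\sigma_u}\mathbb 1[i\in I_u,\ i\le u],\qquad B_{t,u}=\sigma_u\mathbb 1[t\in I_u,\ u\le t].\tag{1}$$
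It satisfies $\operatorname{sens}(C)^2\le\max_\pi S(\pi)$, and row $t$ of $B$ has squared norm at most $R_2(t)$.

### 3.2 A noise process that does not depend on the schedule

The best tree depends on the whole schedule. We therefore fix one ordered set that is rich enough to encode all good trees, and attach Gaussian noise to its elements. The learning rates only decide how far the mechanism advances in this order at each step.

Fix a target error $V>0$ and put $v=V/\sqrt d$. A *scale* is a number $v2^{-i}$ with integer $i\ge0$. A *word* is a string
$$w=(\sigma_0,x_0,\sigma_1,x_1,\dots,\sigma_M,x_M,\bot),$$
where $M\ge0$, each $\sigma_m$ is a scale, each $x_m$ consists of $2^m+1$ bits, $\bot$ is an end marker, and
$$\sigma_{m+1}\le2\sigma_m,\qquad\sum_m2^m\sigma_m\le V,\qquad\sum_m2^m\sigma_m^2\le v^2.\tag{2}$$
Each scale, bit and marker counts as one symbol. Words are ordered lexicographically, with $\bot$ below all scales.

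The *budget* of $w$ is $\rho(w)=\sigma_0^2/v^2$. The word is *admissible* for $\chi_t$ if
$$\chi_t^2\sum_m2^m\sigma_m^{-2}\le\rho(w).\tag{3}$$
This forces $\sigma_m\ge\chi_t$, so only finitely many words are admissible for a given $\chi_t$.

Let $\mathrm{Left}(w)$ be the set of strings obtained from a nonempty prefix of $w$ by decreasing its last symbol. A bit $1$ becomes $0$. A scale becomes a smaller scale or, except in the first position, $\bot$. For each string $z$, take an independent vector $\xi_z\sim\mathcal N(0,s^2I_d)$, where $s$ is the last scale in $z$. The noise process is
$$X_w=\xi_w+\sum_{z\in\mathrm{Left}(w)}\xi_z.$$
The sum converges because the variances of the smaller scales decrease geometrically.

The mechanism may be told numbers $\Phi_0$ and $R$ with $\Phi_0\le\Phi(\chi)\le R\Phi_0$. With no information, it takes $R=\infty$ and $\Phi_0=\sqrt d\,\chi_1$, which is valid by Lemma 8. Let $N_0=1+\lceil\log_2(C_0R)\rceil$, where $C_0\ge1$ is the constant of Lemma 14.

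> **Algorithm 1: Private training with an unknown schedule.**
>
> Set $\tau=\sqrt{5\min\{k,N_0\}}/\mu$ and start $\mathrm{Run}(\Phi_0)$. When $\mathrm{Run}(V)$ fails at step $t$, start $\mathrm{Run}(2V)$ at step $t$. Halt if $N_0$ runs have failed.
>
> $\mathrm{Run}(V)$ sets $\theta$ to the last released model (initially $0$) and sets $\mathit{spent}=0$. For each block, the first of which may be partial, it does the following.
>
> 1. Take a fresh copy of $X$. Set $\Sigma=0$, and let $w$ be the empty string.
> 2. At each step $t$ of the block, replace $w$ by the **smallest larger word that is admissible for $\chi_t$**. Fail if there is none, or if $\mathit{spent}+\rho(w)>1$. Otherwise add $\chi_tg_t$ to $\Sigma$ and release $\hat\theta_t=\theta+\Sigma+\tau X_w$.
> 3. At the end of the block, add $\Sigma+\tau\sigma_0(w)Z$ to $\theta$, with fresh $Z\sim\mathcal N(0,I_d)$. Add $\rho(w)$ to $\mathit{spent}$.

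For a fixed schedule, Algorithm 1 is a Gaussian matrix factorization mechanism. Under single participation there is one block, and the horizon $n$ need not be known.

## 4 Results

We first identify the benchmark. The infima below range over all $\mu$-GDP mechanisms, including nonlinear ones that see $\chi$ and $G$ in advance.

**Theorem 1 (Optimal error of every schedule).** *For every positive schedule $\chi$ and all $b$ and $d$,*
$$\inf\mathrm{SupE}=\Theta\Big(\frac{\Phi(\chi)}\mu\Big),\qquad\inf\mathrm{MaxSE}=\Theta\Big(\frac{\sqrt d\,\Gamma_2(\chi)}\mu\Big),$$
$$\inf\mathrm{MeanSE}+\frac{\sqrt d\,W}\mu=\Theta\Big(\frac{\sqrt d\,\bar\Gamma(\chi)}\mu\Big).$$
*The term with $W$ can be omitted if $\chi$ is nonincreasing. All three rates are attained by matrix factorizations.*

The lower bounds use only inputs with entries of magnitude at most $7k/\mu$. They also hold for $(\epsilon,\delta)$-DP mechanisms with $\epsilon\le1$ and $\delta\le\epsilon/6$, with $\epsilon$ in place of $\mu$. For such mechanisms, the usual Gaussian calibration makes the bounds tight up to $O(\sqrt{\log(1/\delta)})$.

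Our main result is that this benchmark can be met online.

**Theorem 2 (Unknown schedules).** *Under single participation, Algorithm 1 with no information about the schedule is $\mu$-GDP. For all adaptively chosen learning rates and gradients, and every $n$,*
$$\mathbb E\max_{t\le n}\|e_t\|^2\le\frac C{\mu^2}\,\mathbb E\,\Phi(\chi_1,\dots,\chi_n)^2.$$
*If $n$ is known, the same guarantee is achieved with $O(\log n)$ stored vectors, and with $O(\log n)$ vector operations and $n^{o(1)}$ scalar operations per step.*

For $d\ge\log n$, Lemma 9 and the Cauchy–Schwarz inequality give $\Phi=\Theta(\sqrt d\,\Gamma_2)$. Algorithm 1 is then also constant-competitive in MaxSE.

The benchmark has a closed form for every *unimodal* schedule, meaning one that is nondecreasing and then nonincreasing. This covers all decays in [13], with or without warm-up. Let $\chi_1^*\ge\dots\ge\chi_n^*$ be the sorted learning rates.

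**Theorem 3.** *Under single participation, every unimodal schedule satisfies*
$$\Gamma_1=\Theta\big(\max_t\chi_t^*\log^{3/2}(t+1)\big),\qquad\Gamma_2=\Theta\big(\max_t\chi_t^*\log(t+1)\big),$$
$$\bar\Gamma=\Theta\Big(\chi_1^*+\log(n+1)\sqrt{\tfrac1n\textstyle\sum_t\chi_t^2}\Big).$$

For general schedules, the sorted learning rates do not determine $\Gamma_r$.

**Proposition 4.** *Let $r\in\{1,2\}$ and $n=2^h-1$. Under single participation, there is a schedule with $\Gamma_r=\Omega((\log\log n)^{1/r})$ whose sorted version has $\Gamma_r=O(1)$.*

### 4.1 Multi-participation

With several epochs, an online mechanism must divide one privacy budget among epochs that it has not yet seen. The next theorem determines the cost of this.

**Theorem 5 (Optimal competitive ratio).** *Suppose that $\Phi(\chi)$ is known up to a factor $R\in[1,\infty]$, and let $N=\min\{k,1+\log_2R\}$.*

1. *Algorithm 1 is $\mu$-GDP. For all adaptively chosen inputs that respect the given range,*
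$$\mathbb E\max_t\|e_t\|^2\le\frac{CN}{\mu^2}\,\mathbb E\,\Phi(\chi)^2.$$
*The resource bounds of Theorem 2 also hold.*
2. *There is a range $[\Phi_0,R\Phi_0]$ such that every online $\mu$-GDP mechanism has $\mathrm{SupE}=\Omega(\sqrt N\,\Phi(\chi)/\mu)$ on some fixed schedule with $\Phi(\chi)$ in that range.*

Thus a constant-factor estimate of one number is as useful as the whole schedule. If only $\max_t\chi_t=1$ is known, Theorems 3 and 6 allow $R=O(k\log^{3/2}n)$, and the ratio is $O(\sqrt{\log k+\log\log n})$.

The multi-epoch benchmark reduces to the single-epoch one. Let $\chi^j$ be the restriction of $\chi$ to $J_j$, taken under single participation.

**Theorem 6.** *For every schedule and $r\in\{1,2\}$,*
$$\Gamma_r(\chi)=\Theta\Big(W+\big(\textstyle\sum_j\Gamma_r(\chi^j)^2\big)^{1/2}\Big),\qquad\bar\Gamma(\chi)=\Theta\Big(W+\textstyle\sum_j\sqrt{|J_j|/n}\;\bar\Gamma(\chi^j)\Big).$$

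**Corollary 7.** *Let $n=kb\ge2$ and $\chi_t=\beta^{(t-1)/(n-1)}$, with $\lambda=\log(1/\beta)\in[1,n]$. Then*
$$\inf_{BC=A_\chi}\mathcal E(B,C)=\Theta\Big(1+\frac k\lambda+\frac{\log n}{\sqrt\lambda}\min\Big\{1,\sqrt{\frac k\lambda}\Big\}\Big).$$

For $\lambda\le k$, this is $\Theta((k+\sqrt k\log n)/\lambda)$. It improves the upper bound of [13] by a factor $\sqrt{\log(1/\beta)}$ and matches the lower bound given there.

## 5 Conclusion and Future Directions

Weighted search trees describe the optimal private error of every learning rate schedule. A greedy rule on a fixed noise process attains the optimal worst-iterate error online. It needs no advance information for one epoch, and one number for several epochs.

Our constants are large, and we do not claim that Algorithm 1 outperforms numerically optimized factorizations at practical sizes. We do not treat momentum, weight decay or amplification by subsampling. The sharp dependence on $\delta$ for general schedules, including pure differential privacy, also remains open.

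## A Weighted trees: Basic operations

The lowest common ancestor of two steps lies between them. For an interval $J$, the ancestor relation of $T$ therefore induces a search tree $T|J$ on $J$. In this tree the subtree of $u$ is $I_u\cap J$, and we keep the weights. Superscripts on $R_r$ and $S$ indicate the tree.

**Lemma 8.** *The root of a feasible tree $T$ has weight at least $\max\{W/2,\max_t\chi_t\}$. Moreover, the numbers $\rho_j(T)=\max_{t\in J_j}\chi_t^2R_{-2}^{T|J_j}(t)$ sum to at most $2$.*

*Proof.* The root weight is at least $\chi(\pi)$ for every pattern. Take a singleton, or the maximizers of $\chi$ in the blocks of one parity. For the second claim, let $\pi$ consist of the steps attaining $\rho_j(T)$ in the blocks of one parity. The nodes in each such block $J_j$ contribute at least $\rho_j(T)$ to $S(\pi)\le1$. ∎

**Lemma 9 (Merging).** *There is a feasible tree of depth at most $L=3\lceil\log_2(n+1)\rceil$ with $R_1(t)\le8\Gamma_1$ and $R_2(t)\le18\Gamma_2^2$ for all $t$.*

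*Proof.* Let $T^1,T^2$ be weighted trees on the same interval. Take their two roots and the midpoint of the interval. Place these at most three steps at the top of a new search tree $T$, each with the smaller of the two root weights. Recurse on the remaining intervals with the restrictions of $T^1$ and $T^2$.

These intervals have at most half the original length and contain neither root. By induction, $T$ has depth at most $L$ and
$$R_r^T\le3R_r^{T^r}\quad(r=1,2),\qquad S^T\le3\big(S^{T^1}+S^{T^2}\big).$$
Apply this to trees attaining $\Gamma_1$ and $\Gamma_2$, and multiply all weights by $\sqrt6$. ∎

**Lemma 10 (Rounding).** *Let $\mathbf T$ be a random weighted tree with finite support on an interval $J$, and let $r\in\{1,2\}$. There is one tree $T$ with $R_r^T(t)\le2\,\mathbb ER_r^{\mathbf T}(t)$ and $S^T(\pi)\le2\,\mathbb ES^{\mathbf T}(\pi)$ for all $t$ and $\pi$.*

*Proof.* We induct on $|J|$. Replace the random root weight $\sigma$ by $\bar\sigma=(\mathbb E\sigma^{-2})^{-1/2}$. The subtree of the root is always $J$, so $\mathbb ES(\pi)$ is unchanged. By the power mean inequality, $\mathbb ER_r(t)$ does not increase.

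Let $x$ be a median of the position of the root, and let $J^-$ and $J^+$ be the parts of $J$ strictly to its left and right. Each part contains the root with probability at most $1/2$. Hence
$$\mathbb ER_r^{\mathbf T|J^\pm}(t)\le\mathbb ER_r^{\mathbf T}(t)-\frac{\bar\sigma^r}2\qquad(t\in J^\pm).$$
Since $\chi(\pi\cap J^-)^2+\chi(\pi\cap J^+)^2\le\chi(\pi\cap J)^2$, we also have
$$\mathbb ES^{\mathbf T|J^-}(\pi)+\mathbb ES^{\mathbf T|J^+}(\pi)\le\mathbb ES^{\mathbf T}(\pi)-\frac{\chi(\pi\cap J)^2}{2\bar\sigma^2}.$$
Make $x$ the root of $T$, with weight $\bar\sigma$, and obtain its two subtrees by induction. The subtracted terms, doubled, pay for the new root. Finally, $R_r^T(x)=\bar\sigma^r\le\mathbb ER_r^{\mathbf T}(x)$. ∎

**Lemma 11 (Gluing).** *Given weighted trees $T_j$ on the blocks, there is a tree on $[n]$ such that, for $r\in\{1,2\}$, $t\in J_j$ and every pattern $\pi$,*
$$R_r(t)\le13W^r+R_r^{T_j}(t),\qquad S(\pi)\le7+\sum_j\sum_{i\in\pi\cap J_j}\chi_i^2R_{-2}^{T_j}(i).$$

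*Proof.* Give block $j$ the mass $M_j$. In a range of consecutive blocks, choose a block with at most half of the mass on either side. Make its first step the root and its last step, if different, the right child. Place the restriction of $T_j$ to the interior of the block between them, and recurse on the two sides.

At recursion level $\ell\ge0$, give the two chosen steps weight $W2^{-\ell/4}$. These nodes add at most $2W^r\sum_\ell2^{-\ell/4}\le13W^r$ to $R_r(t)$. The ranges at level $\ell$ are disjoint and have mass at most $W2^{-\ell}$, so their squared masses sum to at most $W^22^{-\ell}$. The chosen nodes therefore add at most $2\sum_\ell2^{-\ell/2}\le7$ to $S(\pi)$. Every other subtree lies in one block, which $\pi$ meets at most once. ∎

*Proof of Theorem 6.* For the upper bounds, divide the weights of an optimal tree for $\chi^j$ by $\sqrt{\rho_j}$, where $\sum_j\rho_j=1$. Take $\rho_j\propto\Gamma_r(\chi^j)^2$ for the first formula and $\rho_j\propto\sqrt{|J_j|}\,\bar\Gamma(\chi^j)$ for the second. Apply Lemma 11 and multiply all weights by $\sqrt8$.

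For the lower bounds, let $T$ be feasible. Lemma 8 gives the term $W$. The tree $T|J_j$, with weights multiplied by $\sqrt{\rho_j(T)}$, is feasible for $\chi^j$. Thus
$$\Gamma_r(\chi^j)^2\le\rho_j(T)\max_tR_r^T(t)^{2/r},\qquad|J_j|\,\bar\Gamma(\chi^j)^2\le\rho_j(T)\sum_{t\in J_j}R_2^T(t).$$
Sum the first inequality over $j$. Sum the square roots of the second and apply Cauchy–Schwarz. In both cases, use $\sum_j\rho_j(T)\le2$. ∎

## B Arbitrary mechanisms: Lower bounds

A *signed pattern* is a vector $\omega\in\{-1,0,1\}^n$ whose support is a pattern. A random vector $\eta\in\mathbb R^n$ is *hiding* if
$$\mathrm{TV}(\eta,\eta+A_\chi\omega)\le3/4\quad\text{for every signed pattern }\omega,$$
where TV is the total variation distance between the laws.

If $\eta$ is hiding and $\ell$ is a linear functional, then
$$\mathbb E|\ell(\eta)|\ge|\ell(A_\chi\omega)|/16.\tag{4}$$
Indeed, suppose that the event $|\ell(\cdot)|<|\ell(A_\chi\omega)|/2$ has probability $\alpha$ under $\eta$. It has probability at most $1-\alpha$ after the shift, so $\alpha\le7/8$. In particular, (4) gives $\mathbb E|\eta_n|\ge W/32$.

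**Lemma 12.** *Suppose that the outputs of a mechanism $\mathcal M$ on neighbors are within total variation distance $2\mu/3$. Then there are a random input $G$ and a hiding vector $\eta$ such that the errors of $\mathcal M$ on $G$ satisfy*
$$\mathbb E\|\eta\|_\infty\le2\mu\,\mathbb E\max_t\|e_t\|,\qquad\mathbb E\eta_t^2\le\frac{4\mu^2}d\,\mathbb E\|e_t\|^2.$$

The hypothesis holds under $\mu$-GDP, where the distance is at most $\mu/\sqrt{2\pi}$. It also holds under $(\mu,\mu/6)$-DP, where the distance is at most $\tanh(\mu/2)+\mu/6$.

*Proof.* Let $h=\lfloor1/\mu\rfloor\ge1/(2\mu)$. Let $G$ have independent entries uniform on $[-6kh,6kh]$. Let $\eta$ be a uniformly random column of $(\mathcal M(G)-A_\chi G)/h$. The moment bounds follow at once.

Fix the column, and let $G'$ be $G$ with $h\omega$ subtracted from that column. Then $\eta+A_\chi\omega$ is the same function of $(G',\mathcal M(G))$ as $\eta$ is of $(G,\mathcal M(G))$. A chain of $h$ neighbors shows that $(G',\mathcal M(G))$ is within distance $2/3$ of $(G',\mathcal M(G'))$. The latter is within distance $\mathrm{TV}(G',G)\le1/12$ of $(G,\mathcal M(G))$. ∎

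The next lemma is the core of the lower bound. It extracts a good tree from an arbitrary hiding vector.

**Lemma 13.** *Let $\eta$ be hiding, let $p$ be a positive probability vector on $[n]$, and let $\nu$ be a distribution on patterns. Put $E_1=\mathbb E\|\eta\|_\infty$ and $E_2=\sum_tp_t\mathbb E\eta_t^2$. For each $r\in\{1,2\}$ with $E_r<\infty$, there is a weighted tree with*
$$\sum_tp_tR_r(t)\le C(W^r+E_r),\qquad\mathbb E_{\pi\sim\nu}S(\pi)\le C.$$

*Proof.* Choose $q_i\ge\Pr_\nu(i\in\pi)$ such that $q$ sums to $1$ on every block.

**Step 1: Cells.** Each block $J_j$ gets its own copy of $[0,1)$. Divide it into consecutive half-open intervals of lengths $p_i/p(J_j)$, for $i\in J_j$. Let $y_i$ be the left endpoint of interval $i$, and let $f_j$ be the step function equal to $\eta_i$ on that interval.

Put $K=40$. A *cell* is a half-open $K$-adic interval of depth at most $n$. It is *occupied* if it contains some $y_i$, and its mass is
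$$\kappa(Q)=\sum_{i:\,y_i\in Q}q_i\chi_i^2.$$
Among the $K$ children of a cell, fix one of largest mass and call it *heavy*. An occupied child is *light* unless it is first, last, heavy, or adjacent to the heavy child. At most five occupied children of a cell are not light. For a light cell $Q$, write $Q^-,Q^+$ for its adjacent siblings and $Q^*$ for its heavy sibling.

**Step 2: Local noise levels.** Let $c(Q)$ be the midpoint of the range of $f_j$ on $Q$ if $r=1$, and the mean of $f_j$ on $Q$ if $r=2$. Writing $\hat Q$ for the parent of $Q$ and summing over the non-root cells of block $j$, we have
$$\sum_Q|Q|\,|c(Q)-c(\hat Q)|^r\le\begin{cases}\|\eta\|_\infty,&r=1,\\ \int f_j^2,&r=2.\end{cases}\tag{5}$$
For $r=2$, this is orthogonality of martingale differences. For $r=1$, let $\operatorname{rad}(Q)$ be half the length of the range on $Q$. The ranges are nested, so $|c(Q)-c(\hat Q)|\le\operatorname{rad}(\hat Q)-\operatorname{rad}(Q)$, and the sum telescopes.

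For light $Q$, define
$$\Delta_Q(\eta)=c(Q^+)-c(Q^-),\qquad s_Q=100\,\mathbb E|\Delta_Q(\eta)|.$$
Let $E_{r,j}$ be the expectation of the right side of (5), so that $\sum_jp(J_j)E_{r,j}=E_r$. Each cell occurs at most twice as some $Q^\pm$. Hence
$$\sum_{Q\text{ light in block }j}|Q|\,s_Q^r\le200^rE_{r,j}.\tag{6}$$

Suppose that a signed pattern $\omega$ meets $J_j$ at $i$. Adding $A_\chi\omega$ to $\eta$ changes $f_j$ by a constant plus $\omega_i\chi_i\mathbb 1_{[y_i,1)}$. Therefore
$$\Delta_Q(\eta+A_\chi\omega)-\Delta_Q(\eta)=\begin{cases}\omega_i\chi_i,&y_i\in Q,\\0,&y_i\in Q^*.\end{cases}\tag{7}$$
The second case holds because $Q^-$ and $Q^+$ lie on the same side of $Q^*$.

By Markov's inequality, $|\Delta_Q|\le s_Q$ with probability at least $0.99$. If $y_i\in Q$ and $\chi_i>2s_Q$, this event would have probability at most $0.01$ after the shift by the pattern $\{i\}$. Since $\eta$ is hiding, we conclude that
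$$\chi_i\le2s_Q\quad\text{whenever }y_i\in Q.\tag{8}$$
In particular, $s_Q>0$.

**Step 3: Privacy bounds the noise levels from below.** We claim that
$$\sum_{Q\text{ light}}\frac{\kappa(Q)}{s_Q^2}\le14400K,\tag{9}$$
where the sum runs over all blocks.

Let $\psi_Q(\eta)$ be $\Delta_Q(\eta)/(3s_Q)$ clipped to $[-1,1]$. With the convention $0/0=0$, put
$$h_Q=\mathbb 1_Q-\frac{\kappa(Q)}{\kappa(Q^*)}\mathbb 1_{Q^*}.$$
This function is supported on $\hat Q$, is constant on each child of $\hat Q$, and has $\kappa$-integral zero. Functions with different parents are thus orthogonal in $L^2(\kappa)$. Also $\|h_Q\|_{L^2(\kappa)}^2\le2\kappa(Q)$.

Consider the blocks of one parity, and let $D$ be their contribution to (9). In each of them, independently choose a step $i_j$ according to $q$ and a uniform sign. This gives a random signed pattern $\omega$. Define
$$F_\omega(\eta)=\sum_j\omega_{i_j}\chi_{i_j}\sum_{Q\text{ light in block }j}\frac{h_Q(y_{i_j})\,\psi_Q(\eta)}{s_Q},\qquad D_\omega=\sum_j\ \sum_{\text{light }Q\ni y_{i_j}}\frac{\chi_{i_j}^2}{s_Q^2}.$$
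Then $\mathbb E_\omega D_\omega=D$. The random signs, orthogonality, and Cauchy–Schwarz among siblings give, for every fixed $\eta$,
$$\mathbb E_\omega F_\omega(\eta)^2\le2KD.\tag{10}$$

Now fix $\omega$ and shift $\eta$ by $A_\chi\omega$. By (7), the terms of $F_\omega$ with $y_{i_j}\in Q^*$ do not change, and those with $y_{i_j}\in Q$ do not decrease. By (8), a term of the second kind increases by exactly $\chi_{i_j}^2/(3s_Q^2)$ whenever $|\Delta_Q(\eta)|\le s_Q$. The terms that violate this condition carry an expected fraction at most $0.01$ of $D_\omega$. So, with probability at least $0.98$,
$$F_\omega(\eta+A_\chi\omega)-F_\omega(\eta)\ge D_\omega/6.$$

Let $u_\omega=(\mathbb E_\eta F_\omega(\eta)^2)^{1/2}$. We have $|F_\omega(\eta)|\le5u_\omega$ with probability at least $0.96$. Since $\eta$ is hiding, $|F_\omega(\eta+A_\chi\omega)|\le5u_\omega$ with probability at least $0.21$. The three events intersect, so $D_\omega\le60u_\omega$.

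Averaging over $\omega$ and using (10) gives $D\le60\sqrt{2KD}$, that is, $D\le7200K$. Adding the two parities proves (9).

**Step 4: Weights for all occupied cells.** Set $\tilde s_Q=W$ for a root cell, $\tilde s_Q=s_Q$ for a light cell, and $\tilde s_Q=2\tilde s_{\hat Q}$ for every other occupied cell.

In block $j$, the sum $Y=\sum_Q|Q|\tilde s_Q^r$ over occupied cells is finite. By (6), it satisfies
$$Y\le W^r+200^rE_{r,j}+\frac{5\cdot2^r}KY,\qquad\text{so}\qquad Y\le2(W^r+200^rE_{r,j}).\tag{11}$$
Summing geometric series along the cells that contain $y_i$ also gives
$$\sum_{Q\ni y_i}\tilde s_Q^{-2}\le\frac43\Big(W^{-2}+\sum_{\text{light }Q\ni y_i}s_Q^{-2}\Big).\tag{12}$$

**Step 5: The tree.** We build $T_j$ recursively, starting from the root cell with all of $J_j$. At a cell $Q$, we hold a nonempty interval $U_Q$ of unplaced steps whose points lie in $Q$. From each child cell, take the last step of $U_Q$ whose point lies there, if there is one. Place these at most $K$ steps at the top of the current subtree, with weight $\tilde s_Q$. The remaining steps of each child cell fill a separate gap, and we recurse on them. Each call places a step, so depth $n$ suffices.

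If $i\in U_Q$ for a non-root cell, a later step also has its point in $Q$. The whole interval of $i$ then lies in $Q$. Thus $p(U_Q)/p(J_j)\le|Q|$, and this also holds at the root. It follows that
$$\sum_{t\in J_j}\frac{p_t}{p(J_j)}R_r^{T_j}(t)\le KY,\qquad R_{-2}^{T_j}(i)\le K\sum_{Q\ni y_i}\tilde s_Q^{-2}.$$

Glue the trees by Lemma 11. The first claim follows from (11). The second follows from (9), (12) and $\sum_iq_i\chi_i^2\le\sum_jM_j^2\le W^2$. ∎

*Proof of Theorem 1.* The upper bounds for MaxSE and MeanSE follow from (1) and Lemma 8. The upper bound for SupE is part 1 of Theorem 5 with $R=1$. Its proof in Appendix C does not use this appendix.

For the lower bounds, take $\eta$ from Lemma 12. Let $E=\mathbb E\|\eta\|_\infty$ if $r=1$, and $E=\max_t\mathbb E\eta_t^2$ if $r=2$. We may assume that $E$ is finite. Associate with each weighted tree the vector
$$z(T)=\Big(\big(R_r(t)/(W^r+E)\big)_{t\in[n]},\ \big(S(\pi)\big)_\pi\Big).$$
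By Lemma 13, every probability vector on these coordinates has inner product at most $2C$ with some $z(T)$. The factor $2$ allows us to make $p$ positive by averaging it with the uniform distribution.

By the separating hyperplane theorem, some finite convex combination of the vectors $z(T)$ has all coordinates below $3C$. Lemma 10 gives a single tree with all coordinates at most $6C$. Rescaling its weights shows that $\Gamma_r^r=O(W^r+E)$, and (4) gives $W^r=O(E)$. Hence
$$\Gamma_1=O(\mu\,\mathrm{SupE}),\qquad\sqrt d\,\Gamma_2=O(\mu\,\mathrm{MaxSE}).$$
Since $\mathrm{MaxSE}\le\mathrm{SupE}$, this proves the first two bounds.

For MeanSE, keep $p$ uniform, take $E=\frac1n\sum_t\mathbb E\eta_t^2$, and replace the first $n$ coordinates of $z(T)$ by their average. The same argument gives $\bar\Gamma^2=O(W^2+E)$. If $\chi$ is nonincreasing, the pattern $\{1,1+b,1+2b,\dots\}$ shifts every coordinate $t\ge n/2$ by at least $W/2$. Then (4) gives $W^2=O(E)$. ∎

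## C Unknown schedules: Upper bounds

We first show that the greedy rule keeps up with the best tree for the realized schedule.

**Lemma 14.** *There is a constant $C_0$ such that, if $V\ge C_0\Phi(\chi)$, then $\mathrm{Run}(V)$ does not fail on $\chi$, whatever its starting step.*

*Proof.* We construct admissible words $w_t^*$ that increase within each block and have a common budget $\rho_j^*$ in block $j$, with $\sum_j\rho_j^*\le1$. This suffices. By induction within a block, the greedy word at step $t$ exists and is at most $w_t^*$. Its first scale is then no larger than that of $w_t^*$, so its budget is at most $\rho_j^*$.

**Budgets.** Let $T$ be the tree of Lemma 9, and put
$$a_j=\rho_j(T)+\frac{M_j}W+\frac1k.$$
By Lemma 8, $\sum_ja_j\le4$. Let $\rho_j^*$ be the largest integer power of $4$ that is at most $a_j/8$. Then $a_j/32\le\rho_j^*\le1/4$ and $\sum_j\rho_j^*\le1/2$.

**Bits.** Work in $T|J_j$. Layer $m$ consists of the depths $2^m,\dots,2^{m+1}-1$. Each connected component of this layer embeds in the complete binary tree with $2^m$ levels. Number the nodes and external gaps of that complete tree from left to right, using $2^m+1$ bits.

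Let $t$ lie in layer $M$. For $m<M$, let $x_m$ be the number of the gap through which the path to $t$ leaves layer $m$. Let $x_M$ be the number of $t$ itself.

**Scales.** For $1\le m\le M$, define $\sigma_m'$ so that $(\sigma_m')^{-2}$ is the average of $\sigma_u^{-2}$ over the $2^{m-1}$ ancestors of $t$ in layer $m-1$. The power mean inequality gives
$$\sum_{m=1}^M2^m(\sigma_m')^r\le2R_r^{T|J_j}(t)\qquad(r=-2,1,2).$$
Put $\hat\sigma_0=v\sqrt{\rho_j^*}$. For $m\ge1$, let $\hat\sigma_m$ be the smallest element of $v2^{\mathbb Z}$ that is at least $\max\{32\sigma_m',v/(16L)\}$. Since $2^M\le L$,
$$\sum_m2^m\hat\sigma_m\le\tfrac34v+128R_1^T(t),\qquad\sum_m2^m\hat\sigma_m^2\le\tfrac12v^2+8192R_2^T(t).$$
For $C_0$ large, these sums are at most $V$ and $v^2$. In particular, each $\hat\sigma_m$ is a scale.

For $C_0$ large we also have $v\ge64W$, by Lemma 8. Using $\chi_t\le32W\rho_j^*$ and $\rho_j(T)\le32\rho_j^*$, we obtain
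$$\chi_t^2\sum_m2^m\hat\sigma_m^{-2}\le\frac{(32W)^2\rho_j^*}{v^2}+\frac{2\rho_j(T)}{32^2}\le\frac{\rho_j^*}2.$$

Finally, set $\sigma_m=\min_{l\le m}2^{m-l}\hat\sigma_l$. Then $\sigma_0=\hat\sigma_0$ and (2) holds. Moreover,
$$\sum_m2^m\sigma_m^{-2}\le\sum_l4^l\hat\sigma_l^{-2}\sum_{m\ge l}2^{-m}\le2\sum_l2^l\hat\sigma_l^{-2},$$
so (3) holds. This defines $w_t^*$.

**Order.** Within a block, $\sigma_m$ is determined by $x_0,\dots,x_{m-1}$. The words of two steps $t<t'$ therefore first differ in some $x_m$. The search tree order gives $x_m(t)<x_m(t')$ there, so $w_t^*<w_{t'}^*$. ∎

For accuracy, we use two standard facts about a matrix $Z$ with $d$ independent standard Gaussian columns. Let $\mathcal X$ be a set of vectors of norm at most $\varsigma$, and let $H=\sup_{x\in\mathcal X}\|x^\top Z\|$. Chevet's inequality [19, Section 8.7] and Gaussian concentration [4, Chapter 5] give
$$\mathbb EH\le C\Big(\sqrt d\,\varsigma+\mathbb E\sup_{x\in\mathcal X}|\langle x,z\rangle|\Big),\qquad\mathbb E(H-\mathbb EH)_+^8\le C\varsigma^8,\tag{13}$$
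where $z$ is one column of $Z$.

**Lemma 15.** *Against any adaptive choice of inputs, the noise added by $\mathrm{Run}(V)$ has expected maximum squared norm at most $C\tau^2V^2$.*

*Proof.* We may take $\tau=1$.

**The fixed process.** Write $X_w=\sum_mX_{w,m}$, where $X_{w,m}$ collects the noise of three kinds of strings:

- those obtained by lowering $\sigma_m$ to a smaller scale;
- those obtained by lowering a bit of $x_m$;
- the string $(\sigma_0,x_0,\dots,\sigma_m,x_m,\bot)$.

The vector $X_{w,m}$ depends only on the prefix of $w$ that ends with $x_m$. Each of its coordinates has variance at most $4\cdot2^m\sigma_m^2$.

Let $X_w'$ and $X'_{w,m}$ be the same sums without the one-symbol strings. For a scale $s$, put
$$H_s=\sup_{w:\,\sigma_0=s}\|X_w'\|.$$
This variable depends only on the noise of strings that begin with $s$.

Write $\sigma_l=v2^{-i_l}$. By (2), the nonnegative sequence $i_l+l$ is nondecreasing. Given $m$ and $i_m=i$, there are thus at most $2^{i+2m}$ choices of $\sigma_0,\dots,\sigma_m$. There are at most $2^{2^{m+2}}$ choices of the bits.

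Consider one coordinate. A union bound over $m$, $i$ and these choices gives a random variable $\Xi$ with $\mathbb E\Xi\le C$ such that, for all $w$ and $m$,
$$|X'_{w,m}|\le\Xi\,2^{m/2}\sigma_m\sqrt{2^m+i_m}\le\Xi\,\sigma_m(2^m+i_m).$$
If $i_m>2^m$, then $\sigma_mi_m\le v\,2^m2^{-2^m}$. Hence (2) gives $\sum_m\sigma_m(2^m+i_m)\le CV$. Every coordinate of $X_w'$ has variance at most $4v^2$, so (13) yields $\mathbb EH_s\le C_1V$.

If $\sigma_0=s$, then (2) also gives $\sigma_m^2\le(2^ms)(2^{-m}V)=sV$. The coordinate variances are therefore at most $4V\sqrt{sV}$. Define
$$U_s=(H_s-C_1V)_++\sqrt{v/s}\,\|\xi_{(s)}\|.$$
By (13) and $\mathbb E\|\xi_{(s)}\|^8\le Cd^4s^8$,
$$\mathbb EU_s^8\le CV^8s^2/v^2.\tag{14}$$
Since the numbers $\sqrt{s/v}$ form a geometric series, every word satisfies
$$\|X_w\|\le C_1V+C\sup_{s\le\sigma_0(w)}U_s.\tag{15}$$

**The adaptive run.** Let $U_{j,s}$ be the copy of $U_s$ in block $j$. Let $I_{j,s}$ indicate that the run makes a release in block $j$ using a word with $\sigma_0\ge s$. Before the first such release, no output involves a string of that block beginning with $s$. So $I_{j,s}$ is independent of $U_{j,s}$.

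The budget test ensures that $\sum_{j,s}I_{j,s}s^2/v^2\le4/3$. By (14),
$$\mathbb E\sup_{j,s}I_{j,s}U_{j,s}^8\le\sum_{j,s}\mathbb EI_{j,s}\;\mathbb EU_{j,s}^8\le CV^8.$$
Together with (15), this bounds the noise $X_w$ in all releases.

The vectors $\sigma_0(w)Z$ added at the ends of blocks are martingale differences. Their conditional second moments are $V^2\rho(w)$, which sum to at most $V^2$. Doob's inequality bounds the expected maximum squared norm of their partial sums by $4V^2$. ∎

*Proof of Theorem 2 and of part 1 of Theorem 5.* Theorem 2 is the case $k=1$, so we treat general $k$.

**Privacy.** Fix a run and a block, and let $w_t$ be the word used at step $t$. The first time a string $z$ is needed, issue the Gaussian query
$$\sum_{i:\ z\text{ is a prefix of }w_i}\chi_ig_i+\tau\xi_z.$$
All steps in this sum have already arrived, because the words increase. Each earlier word has exactly one prefix in $\mathrm{Left}(w_t)$. The answers for $w_t$ and $\mathrm{Left}(w_t)$ therefore add up to $\Sigma+\tau X_{w_t}$. Strings with an empty sum reveal only noise. The end of the block is one more Gaussian query, and all releases are post-processing of these queries.

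A pattern contains at most one step $t$ of the block. The word $w_t$ has at most $2^m+3\le4\cdot2^m$ prefixes whose last scale symbol is its $m$-th one. By (3), their squared ratios of sensitivity to noise sum to at most $4\rho(w_t)/\tau^2$. The query at the end of the block adds at most $\rho(w_t)/\tau^2$, since $\sigma_0$ does not decrease within a block.

By the budget test, one run contributes at most $5/\tau^2$. A pattern meets at most $\min\{k,N_0\}$ runs, so the total is at most $\mu^2$ on every transcript. Fully adaptive composition gives $\mu$-GDP. This holds even if the given range for $\Phi$ is wrong.

**Accuracy.** By Lemma 14, the algorithm does not halt early, and its last target is at most $2C_0\Phi(\chi)$. Let $V_\ell$ be the target of run $\ell$ if that run starts, and $0$ otherwise. Then $\sum_\ell V_\ell\le4C_0\Phi(\chi)$.

Let $Y_\ell$ be the maximum norm of the noise added by run $\ell$, so that $\max_t\|e_t\|\le\sum_\ell Y_\ell$. Let $\mathcal F_\ell$ be the history before that run, which determines $V_\ell$. Lemma 15 gives $\mathbb E[Y_\ell^2\mid\mathcal F_\ell]\le C\tau^2V_\ell^2$. Now write
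$$\sum_\ell Y_\ell=\sum_\ell\mathbb E[Y_\ell\mid\mathcal F_\ell]+\sum_\ell\big(Y_\ell-\mathbb E[Y_\ell\mid\mathcal F_\ell]\big).$$
The first sum is at most $C\tau\Phi(\chi)$. The second is a sum of martingale differences, with second moment at most $C\tau^2\,\mathbb E\sum_\ell V_\ell^2\le C\tau^2\,\mathbb E\Phi(\chi)^2$. Since $\tau^2=O(N/\mu^2)$, the error bound follows.

**Resources.** The words built in Lemma 14 have $2^M\le L$ and all scales at least $v/(16Lk)$. If $n$ is known, we restrict the greedy rule to such words, and the proofs above are unchanged.

There are then $(\log n)^{O(\log\log n)}=n^{o(1)}$ sequences of scales. For each sequence satisfying (2) and (3), the smallest word above the current one is found in polylogarithmic time. We take the least of these words.

A string contributes to $X_w$ for an interval of words in the order. Its noise can thus be drawn at first use and discarded after last use. The smaller scales at one position are discarded together, so only their sum is stored. A word has $O(L)$ symbols, which gives $O(\log n)$ stored vectors and vector operations. ∎

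## D Unknown schedules: Lower bound

*Proof of part 2 of Theorem 5.* Let $t_j$ be the first step of block $j$. For $m\le k$, let the schedule $\chi^{(m)}$ equal $2^j$ at $t_j$ for $j\le m$, and $1/n$ at all other steps.

Theorem 6 with $b=1$ gives $\Gamma_r=O(\sum_t\chi_t)$, and increasing $b$ only removes patterns. Together with Lemma 8, this shows that $\Phi(\chi^{(m)})=\Theta(\sqrt d\,2^m)$.

For bounded $N$, the claim follows from Theorem 1. Otherwise, choose $m=\Theta(N)$ with $m\le k$ such that $\Phi(\chi^{(1)}),\dots,\Phi(\chi^{(m)})$ lie within a factor $R$ of each other. Suppose that an online mechanism has $\mathrm{SupE}\le\alpha\Phi/\mu$ on all of these schedules.

Run it on $\chi^{(m)}$. Up to step $t_j$ it behaves as on $\chi^{(j)}$, so $\mathbb E\|e_t\|^2\le C\alpha^2d\,4^j/\mu^2$ for $t\le t_j$. Take $\eta$ from Lemma 12, put $\eta_0=0$, and define
$$u_j=2^{-j}(\eta_{t_j}-\eta_{t_j-1}).$$
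Then $\mathbb Eu_j^2\le C\alpha^2$.

Any signed pattern $\omega$ with support $\{t_1,\dots,t_m\}$ shifts $\sum_j\omega_{t_j}u_j$ by $m$. Apply (4), square, and average over the signs. This gives
$$\frac{m^2}{256}\le\sum_j\mathbb Eu_j^2\le Cm\alpha^2.$$
Hence $\alpha=\Omega(\sqrt N)$. ∎

## E Error for specific learning rates

Put $a=\frac12+\frac1r$. Under single participation, any set $P$ of nodes on the path from the root to $t$ in a feasible tree satisfies $\sum_{u\in P}\sigma_u^{-2}\le\chi_t^{-2}$. The power mean inequality then gives
$$\Big(\sum_{u\in P}\sigma_u^r\Big)^{1/r}\ge\chi_t|P|^a.\tag{16}$$

*Proof of Theorem 3.* **Lower bounds.** Among the $t$ steps with the largest learning rates, one has depth at least $\log_2(t+1)$. So (16) gives $\Gamma_r\ge\chi_t^*\log_2^a(t+1)$.

Fewer than $\sqrt{n+1}$ steps have depth at most $\frac12\log_2(n+1)$. By (16),
$$\bar\Gamma^2\ge\frac{\log_2^2(n+1)}{4n}\sum_t\chi_t^2-O\big((\chi_1^*)^2\big).$$
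Combine this with $\bar\Gamma\ge\chi_1^*$, from Lemma 8.

**Upper bounds.** Make a peak the root, with weight $\chi_1^*$. The definitions of $R_r$ and $S$ are invariant under reversing time. It therefore suffices to treat a nonincreasing side, indexed from $1$.

We will partition this side into consecutive groups $G_0,G_1,\dots$. The last steps of the nonempty groups form a path of right children. The rest of each group hangs below its last step as a balanced left subtree.

For $\Gamma_r$, let $\Lambda=\max_t\chi_t^*\log_2^a(t+1)$ and $G_m=\{t:2^m\le\log_2(t+1)<2^{m+1}\}$. Give the nodes of $G_m$ weight $\Lambda2^{-m/r}$. The balanced subtree of $G_m$ has depth at most $2^{m+1}$. For $t\in G_m$,
$$R_r(t)\le4\Lambda^r,\qquad\chi_t^2R_{-2}(t)\le2^{-m}(m+1+2^{m+1})\le3.$$

For $\bar\Gamma$, normalize $\chi_1^*=1$. Let $G_m=\{t:2^{-m-1}<\chi_t\le2^{-m}\}$ and $h=\lceil\log_2(n+1)\rceil$. Give the last step of $G_m$ weight $2^{-m}$, and its other steps weight $2^{-m}\sqrt h$. Then
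$$R_2(t)\le\tfrac43+4h^2\chi_t^2,\qquad\chi_t^2R_{-2}(t)\le\tfrac73.$$

In both cases, the peak adds at most $1$ to $\chi_t^2R_{-2}(t)$. Doubling all weights makes the tree feasible. ∎

*Proof of Proposition 4.* Let $\chi_t=D(t)^{-a}$, where $D(t)$ is the depth of $t$ in the complete search tree on $[n]$. Then $\chi_t^*=\lceil\log_2(t+1)\rceil^{-a}$, so the sorted schedule has $\Gamma_r=O(1)$ by Theorem 3.

In any feasible tree for $\chi$, descend from the root, always entering the larger subtree. At depth $D\le h$, the subtree contains at least $2^{h-D+1}-1$ consecutive steps. One of them is a multiple of $2^{h-D}$, and so has learning rate at least $D^{-a}$.

Take $D=2^{m+1}-1$. By (16), the $2^m$ nodes of the path at depths $2^m,\dots,D$ satisfy $\sum\sigma_u^r\ge2^{-ar}$. There are $\Omega(\log h)$ such disjoint layers, so $\Gamma_r^r=\Omega(\log\log n)$. ∎

*Proof of Corollary 7.* The schedule is nonincreasing, so the infimum is $\Theta(\bar\Gamma)$ by Theorem 1. Summing geometric series gives
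$$W=\Theta(1+k/\lambda),\qquad\frac1b\sum_{t\in J_j}\chi_t^2=\Theta\big(M_j^2\min\{1,k/\lambda\}\big).$$
Theorems 3 and 6 then yield
$$\bar\Gamma=\Theta\Big(W+\frac{W\log(b+1)}{\sqrt k}\min\Big\{1,\sqrt{\frac k\lambda}\Big\}\Big).$$
Replacing $\log(b+1)$ by $\log n$ changes the second term by $O(W)$. That term becomes $\Theta(\sqrt k\log n/\lambda)$ for $\lambda\le k$, and $\Theta(\log n/\sqrt\lambda)$ for $\lambda\ge k$. ∎
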